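\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newcommand{\Gst}{G^{\mathrm{st}}}
\newcommand{\one}{\mathbf{1}}

\title{Expected Free Energy-based Planning\\ as Inference in a Fixed Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An active inference agent selects a policy $u$ with probability
$\pi(u)\propto p(u)e^{-G(u)}$, where $G$ is the Expected Free Energy (EFE).
De~Vries et al.\ (2025) embedded the EFE in a variational free energy by means of
epistemic priors. Those priors depend on the variational posterior, and the
resulting policy can be almost disjoint from $\pi$. We construct priors on
replicated rollouts that depend on neither the posterior nor the predictive model.
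The free energy still splits into expected policy costs and complexity, but it is
now strictly convex and its minimizer yields exactly $\pi$. We then determine how
many hidden states a fixed chain-structured model needs in order to reproduce $\pi$.
For $S$ environment states, horizon $T\to\infty$ and any fixed accuracy, the
worst-case answer is $T^{S-1+o(1)}$. The upper bound is explicit and requires one
backward and one forward sweep of messages. The lower bound holds for arbitrary
nonnegative factors, and even for total variation error close to one.
\end{abstract}

\textbf{Keywords:} Active Inference, Epistemic Priors, Expected Free Energy,
Message Passing, Planning as Inference, State Complexity, Variational Inference

\tableofcontents

\section{Introduction}

An agent that plans with an uncertain model has to weigh what it wants against what
it can learn. Active inference expresses both in one cost, the Expected Free Energy
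(EFE), and prefers policies for which this cost is low \cite{friston15,dacosta20}.
The Free Energy Principle further asks that this preference result from minimizing a
Variational Free Energy (VFE), as perception does.

The EFE Theorem of de~Vries et al.\ \cite{devries25} addresses this demand. It
multiplies the generative model by three epistemic priors and shows that the VFE then
equals the expected EFE plus a complexity term. Two difficulties remain. First, the
priors are functions of the posterior $q$, so the model changes while it is being
inverted. The message-passing schemes of \cite{nuijten25mp,nuijten26type}, which
handle this dependence, come without a convergence guarantee. Second, the EFE is
evaluated under $q$, so the minimizer can reduce its cost by predicting good luck.

We show that EFE-based planning is ordinary Bayesian inference in a \emph{fixed}
model. A single factor $e^{-G(u)}$ would achieve this trivially, but it presupposes
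the EFE of every policy and couples all actions. Theorem~\ref{thm:exact} removes the
first defect. Its priors only inspect the outcomes of rollouts, and they give the EFE
policy exactly. Theorem~\ref{thm:size}, our main result, removes the second. It gives
a chain of time-local factors that reproduces the EFE policy to any accuracy, and it
proves that no chain can improve the exponent in its number of states.

Section~\ref{sec:cost} defines the cost and Section~\ref{sec:related} reviews earlier
work. The theorems are stated in Section~\ref{sec:main} and discussed in
Section~\ref{sec:discussion}. All proofs are in the appendices.

\section{The Expected Free Energy and Its Policy Distribution}\label{sec:cost}

A \emph{rollout} $z=(y,x,\theta)$ consists of future observations, states and
parameters. It has predictive distribution $p(z|u)$ under policy $u$. These variables
take finitely many values. We write $E_u$, $H_u$ and $I_u$ for expectation, entropy
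and mutual information under $p(z|u)$, and $D[\cdot,\cdot]$ for the Kullback--Leibler
divergence. Given a positive preference distribution $\hat p(x)$, the EFE is
\begin{align}
G(u)&=\underbrace{D[p(x|u),\hat p(x)]}_{\text{risk}}
 +\underbrace{H_u(y|x)}_{\text{ambiguity}}
 -\underbrace{I_u(\theta;y|x)}_{\text{novelty}} \label{eq:G}\\
&=E_u[-\log\hat p(x)]-H_u(x)+H_u(y|x,\theta).\notag
\end{align}
This is the cost of \cite{devries25}, evaluated under the predictions of the model.
For a policy prior $p(u)$, the \emph{EFE policy} is
\begin{equation}\label{eq:pi}
\pi(u)\propto p(u)\,e^{-G(u)}.
\end{equation}

Our main example is the state space model with $u=(u_1,\dots,u_T)$ and
$x_k\in\{1,\dots,S\}$,
\begin{equation}\label{eq:ssm}
p(z|u)=p(\theta)p(x_0)\prod_{k=1}^T p_k(x_k|x_{k-1},u_k)\,p(y_k|x_k,\theta),
\qquad \hat p(x)=\prod_{k=0}^T\hat p_k(x_k).
\end{equation}
For such models the EFE is often computed one step at a time \cite{dacosta20}. With
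$\mu_k$ the law of $x_k$ under $u$, this gives
\begin{equation}\label{eq:Gst}
\Gst(u)=\sum_{k=1}^T\Big(D[\mu_k,\hat p_k]+H_u(y_k|x_k)-I_u(\theta;y_k|x_k)\Big).
\end{equation}
Let $g_k(x_k)=-\log\hat p_k(x_k)+\sum_\theta p(\theta)H[p(y_k|x_k,\theta)]$. We call
$\max_{1\le k\le T}(\max g_k-\min g_k)$ the \emph{spread} of the model.

Both \eqref{eq:G} and \eqref{eq:Gst} are instances of the template
\begin{equation}\label{eq:template}
G(u)=\sum_{j\in\mathcal P}E_u[c_j(z)]+\sum_{j\in\mathcal E}\alpha_j\,H_u(f_j(z)).
\end{equation}
Here the index sets are finite, the $c_j$ are real functions, the $\alpha_j$ are real
numbers, and the feature $f_j$ takes at most $S_j$ values. The template also covers
preferences over observations, the salience term $I_u(x;y)$, and the ambiguity
$H_u(y|x,\theta)$ used in \cite{nuijten26efe}.

\section{Related Work}\label{sec:related}

The closest results are the EFE Theorem \cite{devries25} and its refinement by
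Nuijten, van de Laar and de~Vries \cite{nuijten26efe}. Both use posterior-dependent
priors. The algorithm of \cite{nuijten25mp} alternates between updating these priors
and the posterior. In \cite{nuijten25sub,nuijten26type} the priors are rewritten as
entropy corrections, following L\'azaro-Gredilla et al.\ \cite{lazaro24}. The scheme
of \cite{nuijten26type} has a min--max structure, and its convergence is left open.
Kouw \cite{kouw26} instead adds an information constraint to a Bethe Lagrangian and
recovers the EFE solution at one value of the multiplier. All of these works depart
from the plain VFE of a fixed model. We keep that objective and enlarge the latent
space.

Planning as inference \cite{attias03} is known to be optimistic when beliefs about
the dynamics are free \cite{levine18,lazaro24}. One remedy is to clamp these beliefs
to the model and optimize only the policy, as in \cite{nuijten26learned}. With fixed
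dynamics, Milosevic et al.\ \cite{milosevic26} treat closed-loop EFE minimization as
a convex Markov decision process. These two works seek an optimal feedback rule,
whereas our target is the distribution \eqref{eq:pi}. Tolpin \cite{tolpin26} targets
the analogous distribution for expected return and estimates its log density from
rollouts.

Our constructions combine known tools. Replicated simulations that share a decision
variable appear in Bayesian design \cite{muller04}. A Poisson number of factors is the
standard way to exponentiate an expectation \cite{beskos06}, and the result is a
Bernoulli factory \cite{keane94}. The series that expresses entropy through singleton
counts comes from Turing's formula \cite{good53,zhang12}; see also
\cite{montgomery14}. Histograms of exchangeable copies are used in collective
graphical models \cite{sheldon11}. Our contribution here is to assemble these tools
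into fixed epistemic priors and into a chain with the optimal exponent.

The nearest relative of our lower bound is Wang's tight bound for deterministic
approximate counting \cite{wang24}, which also labels memory states by the counts they
represent. That argument concerns programs with one computation path per input. A
hidden chain sums over weighted paths and can guess its future input, so we need a
different argument. Charging memory separately at each time scale is familiar from
the coin problem \cite{braverman20}. We know of no earlier lower bound on the size of
a model that represents \eqref{eq:pi}.

\section{EFE-based Planning as Inference in a Fixed Model}\label{sec:main}

We associate a type of \emph{test} with each term $j$ of \eqref{eq:template}. A test
consists of independent rollouts from $p(z|u)$ and has a weight in $[0,1]$, which we
read as the probability that it passes.
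\begin{itemize}
\item A \textbf{preference test} ($j\in\mathcal P$) has rate
$\lambda_j=\max c_j-\min c_j$. It contains one rollout $z$ and has weight
$(\max c_j-c_j(z))/\lambda_j$.
\item An \textbf{epistemic test} ($j\in\mathcal E$) has rate
$\lambda_j=|\alpha_j|S_j$. It contains $n\ge2$ rollouts with probability
$1/(n(n-1))$. Let $N_1$ be the number of values of $f_j$ that occur exactly once
among them. The weight is $N_1/S_j$ if $\alpha_j<0$ and $1-N_1/S_j$ if $\alpha_j>0$.
\end{itemize}
Draw a Poisson$(\lambda_j)$ number of tests of each type $j$, all independently given
$u$. Let $\omega$ be the resulting finite list of tests and $p(\omega|u)$ its
distribution. The \emph{preference prior} $\hat p(\omega)$ is the product of the
weights of the preference tests. The \emph{epistemic prior} $\tilde p(\omega)$ is the
product of the weights of the epistemic tests. Neither function depends on $q$, on
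$u$, or on the predictive model.

\begin{Theorem}[Exact EFE Theorem]\label{thm:exact}
Let $p(z|u)$ be any predictive model, let $G$ be any cost of the form
\eqref{eq:template}, and define
\begin{equation}
F[q]=E_{q(\omega,u)}\bigg[\log
\frac{q(\omega,u)}{p(u)\,p(\omega|u)\,\hat p(\omega)\,\tilde p(\omega)}\bigg].
\end{equation}
Let $r(\omega|u)\propto p(\omega|u)\hat p(\omega)\tilde p(\omega)$ be the Bayesian
posterior of $\omega$ given $u$. Then, for every $q$,
\begin{equation}\label{eq:decomp}
F[q]=\underbrace{E_{q(u)}[G(u)]}_{\text{expected policy costs}}
+\underbrace{D[q(\omega,u),\,p(u)r(\omega|u)]}_{\text{complexity}}+\,C_0,
\end{equation}
where $C_0=\sum_{j\in\mathcal E:\,\alpha_j<0}\lambda_j-\sum_{j\in\mathcal P}\min c_j$.
The functional $F$ is strictly convex where it is finite. Its unique minimizer is
$\pi(u)r(\omega|u)$, and
\begin{equation}\label{eq:gap}
F[q]-\min F=D[q(u),\pi(u)]+E_{q(u)}D[q(\omega|u),r(\omega|u)].
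\end{equation}
\end{Theorem}
\begin{proof}
See Appendix~\ref{app:exact}.
\end{proof}

Message passing calls for a finite model that is local in time. A \emph{chain with $M$
states} has hidden variables $s_0,\dots,s_T$, each with at most $M$ values, and
arbitrary nonnegative factors $W_k$. Its likelihood is
\begin{equation}\label{eq:chain}
Z(u)=\sum_{s_0,\dots,s_T}W_0(s_0)\prod_{k=1}^T W_k(s_{k-1},u_k,s_k).
\end{equation}
Minimizing its VFE gives the policy posterior $q(u)\propto p(u)Z(u)$. We call the
chain \emph{$\varepsilon$-accurate} for a cost $G$ if, for some constant $C$,
\[
|\log Z(u)+G(u)-C|\le\varepsilon\qquad\text{for all }u.
\]
In that case $e^{-2\varepsilon}\pi\le q\le e^{2\varepsilon}\pi$ under every policy
prior.

\begin{Theorem}[State Complexity of EFE-based Planning]\label{thm:size}
Fix $S\ge2$ and $b\ge1$. Consider models \eqref{eq:ssm} with $S$ states, spread at
most $b$, and any finite action set.
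\begin{enumerate}
\item[(a)] For $0<\varepsilon\le1$, every such model has an $\varepsilon$-accurate
chain for the cost \eqref{eq:G} with at most
\[
(RT+1)^{S-1}\ \text{states},\qquad R=\lceil 2(b+\log S)+\log(2T/\varepsilon)\rceil .
\]
For the cost \eqref{eq:Gst} and fixed $\varepsilon$, it has one with
$T^{S-1}e^{O(\sqrt{\log T}\log\log T)}$ states. In both cases $W_k$ involves the model
only through its step $k$.
\item[(b)] Fix $\zeta,\gamma\in(0,1)$ and either cost. For all large $T$ there is such
a model, with $S$ actions, for which no chain with at most $T^{S-1-\zeta}$ states is
$T^{1-\gamma}$-accurate. Moreover, there is one policy prior under which the posterior
of every such chain is at total variation distance at least $1-\zeta$ from $\pi$.
\end{enumerate}
Hence, for either cost and every fixed $\varepsilon>0$, the worst-case number of states
needed for an $\varepsilon$-accurate chain is $T^{S-1+o(1)}$.
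\end{Theorem}
\begin{proof}
See Appendix~\ref{app:upper} for (a) and Appendix~\ref{app:lower} for (b).
\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{Planning in Two Sweeps}

Suppose that $p(u)=\prod_kp(u_k)$ and that there are $A$ actions. The chain is then a
tree-structured factor graph. Its backward messages are $m_T=1$ and
\[
m_{k-1}(s)=\sum_{u_k,s'}p(u_k)\,W_k(s,u_k,s')\,m_k(s').
\]
A forward sweep yields all action marginals, or an exact sample from $q(u)$. The two
sweeps take $O(TAM^2)$ arithmetic operations and need no damping or outer iteration.
For fixed $S$ and $b$ and the cost \eqref{eq:G}, this is polynomial in $T$, $A$ and
$\log(1/\varepsilon)$, although $\pi$ has $A^T$ entries.

The obvious alternative is to round $\mu_k$ to a grid at each step. Its worst-case
error bound calls for a mesh of order $\varepsilon/T^2$, and thus for order
$(T^2/\varepsilon)^{S-1}$ states. For the cost \eqref{eq:G},
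Theorem~\ref{thm:size}(a) halves the exponent of $T$ and replaces $1/\varepsilon$ by
$\log(T/\varepsilon)$.

\subsection{Interpretation of the Fixed Epistemic Priors}

An epistemic test imagines several futures under the same policy and counts the
outcomes that occur only once. The expected count is the entropy. Tests with
$\alpha_j<0$ therefore favor policies with varied outcomes, and tests with
$\alpha_j>0$ favor repeatable ones. Since all weights lie in $[0,1]$, the augmented
model is a normalized generative model with one binary observation, namely that every
test passes.

The number of rollouts is finite almost surely, but an epistemic test has infinite mean
size. Let $\lambda_{\mathcal P}$ and $\lambda_{\mathcal E}$ be the total rates of the
two kinds of test. Deleting tests larger than $n$ changes each log-likelihood by at
most $\lambda_{\mathcal E}/n$ and leaves at most
$\lambda_{\mathcal P}+\lambda_{\mathcal E}(1+\log n)$ rollouts on average. No prior on
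a bounded number of rollouts is exact for all predictive models. Its likelihood is a
polynomial in $p(z|u)$, whereas the exponential of the binary entropy has an unbounded
derivative.

\subsection{On the Complexity Term}

The conditional part of the complexity in \eqref{eq:decomp} vanishes at the optimum,
so it does not bias the policy. By \eqref{eq:gap}, the excess free energy of an
interrupted computation also bounds its policy error. For comparison, the functional
of \cite{devries25} is
\[
F_0[q]=E_{q(z,u)}\bigg[\log\frac{q(z,u)}
{p(z,u)\hat p(x)\,e^{H[q(x|u)]}\,e^{-H[q(y|x)]}\,e^{D[q(\theta|y,x),q(\theta|x)]}}\bigg].
\]

\begin{Proposition}\label{prop:old}
For the model \eqref{eq:ssm}, let $a(x)=\sum_\theta p(\theta)\max_yp(y|x,\theta)$.
Every minimizer of $F_0$ has policy marginal
\[
q_0(u)\propto p(u)\Big(\sum_x\sqrt{p(x|u)\,\hat p(x)\,a(x)}\Big)^2 .
\]
The total variation distance between $q_0$ and $\pi$ can be arbitrarily close to one,
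even with $T=1$, three states and two policies.
\end{Proposition}
\begin{proof}
See Appendix~\ref{app:old}.
\end{proof}

Theorem~\ref{thm:size}(b) shows that a different objective cannot recover $\pi$ if the
posterior has the Markov form
\[
q(x_0,\theta)\prod_kq(u_k|x_{k-1},\theta)\,q(x_k|x_{k-1},u_k,\theta)\,q(y_k|x_k,\theta)
\]
used in \cite{nuijten25sub}. The policy marginal of such a posterior is itself of the
form \eqref{eq:chain}, with $s_k=(x_k,\theta)$. In the model of part (b), $\theta$ is
constant, so this chain has $S$ states. Under a uniform policy prior it therefore
misses $\pi(u)$ by a factor of more than $\exp(T^{1-\gamma})$ at some $u$, whichever
priors or entropy corrections produced it.

\subsection{Limitations}

The chains grow exponentially with $S$, so they are practical only for small state
spaces. The lower bound shows that this is unavoidable in the worst case, but
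structured models may admit smaller chains. That bound concerns the representation of
$\pi$, and does not say that a single good policy is hard to find. Its total variation
form uses a policy prior that is correlated over time. We do not determine the exponent
for total variation error under a uniform prior, nor the exact $T^{o(1)}$ factor.
Continuous variables are not treated.

\section{Conclusions}

The EFE policy is the exact Bayesian posterior of a fixed generative model whose
epistemic priors count unrepeated outcomes. This removes both the circularity and the
optimism of the earlier EFE Theorem. For state space models the construction reduces,
at any fixed accuracy, to a chain with $T^{S-1+o(1)}$ states on which message passing
terminates. No chain achieves a smaller exponent on all models.

\appendix

\section{Proof of the Exact EFE Theorem}\label{app:exact}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
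Fix $u$ and $j\in\mathcal E$, and let $\nu$ be the law of $f_j(z)$. A test of size $n$
has on average $n\sum_i\nu_i(1-\nu_i)^{n-1}$ singletons. Averaging over $n$ gives
\[
E_u[N_1]=\sum_{i:\,\nu_i>0}\nu_i\sum_{n\ge2}\frac{(1-\nu_i)^{n-1}}{n-1}
=-\sum_i\nu_i\log\nu_i=H_u(f_j(z)).
\]
Hence the mean weight $\bar w_j$ of a test of type $j$ satisfies
\[
\lambda_j(1-\bar w_j)=
\begin{cases}
E_u[c_j]-\min c_j, & j\in\mathcal P,\\
\alpha_jH_u(f_j(z))+\lambda_j, & j\in\mathcal E,\ \alpha_j<0,\\
\alpha_jH_u(f_j(z)), & j\in\mathcal E,\ \alpha_j>0.
\end{cases}
\]
Types of rate zero never occur and contribute zero. These terms sum to $G(u)+C_0$. A
Poisson$(\lambda)$ variable $N$ has $E[\bar w^N]=e^{-\lambda(1-\bar w)}$, so
\begin{equation}\label{eq:evidence}
\sum_\omega p(\omega|u)\hat p(\omega)\tilde p(\omega)
=\prod_je^{-\lambda_j(1-\bar w_j)}=e^{-G(u)-C_0}.
\end{equation}
The denominator in $F$ is therefore $p(u)r(\omega|u)e^{-G(u)-C_0}$, which proves
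\eqref{eq:decomp}. It also gives
\[
F[q]=D[q(\omega,u),\pi(u)r(\omega|u)]+C_0-\log\sum_up(u)e^{-G(u)}.
\]
Strict convexity and the minimizer follow, and \eqref{eq:gap} is the chain rule for the
divergence.
\end{proof}

\section{Proof of the Upper Bound}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:size}(a)]
\emph{Local tests.} In \eqref{eq:ssm}, $\theta$ is independent of $x$, and the $y_k$
are independent given $(x,\theta)$. Hence, up to a constant,
\begin{gather*}
G(u)=\sum_{k=1}^TE_u[c_k(x_{k-1},u_k)],\\
c_k(i,a)=\sum_{i'}p_k(i'|i,a)\big(g_k(i')+\log p_k(i'|i,a)\big).
\end{gather*}
Likewise $\Gst(u)=\sum_k(E_u[c_k(x_{k-1},u_k)]-H_u(x_k))$, where now the logarithm is
omitted from $c_k$. In both cases $\max c_k-\min c_k\le\lambda:=b+\log S$.

Give step $k$ a Poisson$(\lambda)$ number of \emph{cost tests}. Each reads $x_{k-1}$ in
one rollout and passes with probability $1-(c_k(x_{k-1},u_k)-\min c_k)/\lambda$. For
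$\Gst$, add the epistemic tests for the term $-H_u(x_k)$, which have rate $S$. By the
computation in \eqref{eq:evidence}, the probability that all tests pass is
$e^{-G(u)}$, respectively $e^{-\Gst(u)}$, times a constant independent of $u$.

\emph{Caps.} Consider a class of tests with total rate at most $\nu$. By Poisson
thinning, the passing tests are independent of the failing tests. Given that no test
fails, the number in the class is thus Poisson with mean at most $\nu$. By Markov's
inequality for its exponential, this number exceeds $R$ with probability at most
$e^{2\nu-R}$. Suppose we cap several classes and declare failure when a cap is
exceeded. The success probability is then multiplied by a factor in
\begin{equation}\label{eq:cap}
\Big[\,1-\sum_{\text{caps}}e^{2\nu-R},\ 1\,\Big],
\end{equation}
where each cap has its own $\nu$ and $R$.

\emph{The chain for $G$.} Cap the cost tests of each step at the value $R$ in the
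theorem. The sum in \eqref{eq:cap} is at most $\varepsilon/2$, so the log success
probability changes by at most $\varepsilon$.

Start with a pool of $RT$ independent samples of $x_0$, and let $W_0$ be the law of its
histogram. At step $k$, draw the number $N$ of cost tests, and fail if $N>R$. Otherwise
remove $R$ members of the pool in uniformly random order and test the first $N$. Then
move each remaining member independently according to $p_k(\cdot|\cdot,u_k)$. Let
$W_k(s,u_k,s')$ be the probability that this step, started from histogram $s$, succeeds
and ends in histogram $s'$.

A uniformly random ordering of a multinomial histogram is an i.i.d.\ sequence. So the
removed members are i.i.d.\ and independent of the remaining pool. By induction, given
success up to step $k$, the pool is the histogram of $R(T-k)$ independent samples from
$\mu_k$. Thus $Z(u)$ equals the capped success probability. At each time the pool has a
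fixed size of at most $RT$, so there are at most $(RT+1)^{S-1}$ histograms.

\emph{The chain for $\Gst$.} The epistemic tests have random sizes. We schedule them so
that the pool size takes few values. Let $T\ge2$ and $K=\lceil e^{\sqrt{\log T}}\rceil$,
and let $J$ be the least integer with $K^J\ge2TS/\varepsilon$. A test has size greater
than $n$ with probability $1/n$. Delete all tests larger than $K^J$. Their total rate is
at most $\varepsilon/2$, so the log success probability rises by at most
$\varepsilon/2$.

A remaining epistemic test has \emph{level} $i\in\{1,\dots,J\}$ if its size lies in
$(K^{i-1},K^i]$. For level $i$, cut time into windows of $K^{i-1}$ steps, the last
possibly shorter. The level-$i$ tests in one window have total rate at most $S$. Cap
their number at $R'=\lceil2S+\log(4TJ/\varepsilon)\rceil$. There are at most $TJ$ such
caps. Together with the caps on cost tests, they make the sum in \eqref{eq:cap} at most
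$3\varepsilon/4$. The total change in log success probability lies in
$[-3\varepsilon/2,\varepsilon/2]$, which gives $\varepsilon$-accuracy after shifting
$C$.

Use a pool as before, and perform the epistemic tests of step $k$ after the move. A
level-$i$ test removes $K^i$ members and reads as many as it needs. At the end of a
level-$i$ window, discard further members until exactly $R'K^i$ have been charged to
that window. An initial pool of size
\[
n_0=RT+\sum_{i=1}^J\lceil T/K^{i-1}\rceil R'K^i\le RT+JR'KT(1+2S/\varepsilon)
\]
suffices. The hidden state consists of the histogram and $J$ counters, which record the
number of tests in the current window of each level. The time and the counters determine
the pool size. The induction above applies conditionally on the numbers and sizes of
the tests, so $Z(u)$ is again the capped success probability. There are at most
$(R'+1)^J(n_0+1)^{S-1}$ states. For fixed $\varepsilon$ we have $J=O(\sqrt{\log T})$ and
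$R,R'=O(\log T)$, which gives the claimed bound.
\end{proof}

\section{Proof of the Lower Bound}\label{app:lower}

We build a model whose EFE is nearly a convex quadratic function of the action counts.
An accurate chain must then track these counts, and a geometric lemma shows that
tracking needs many states.

Put $d=S-1$. Choose $\beta\in(0,\gamma)$ with $(1-\beta)(d-\zeta/2)>d-\zeta$, and set
\[
m=\lceil T^\beta\rceil,\quad \kappa=T^{-\beta/2},\quad
B=\Big\lfloor\frac{T}{4Sdm}\Big\rfloor,\quad N=2BSdm,\quad \delta=\frac{\kappa}{N}.
\]
Then $B\asymp T^{1-\beta}$, $N\asymp T$ and $2N\le T$. Throughout, $T$ is large, implied
constants depend only on $S,\beta,\zeta$, and $G$ denotes either cost. We write
$|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum norm.

\subsection{The Model}

States and actions are $1,\dots,S$. The variables $y$ and $\theta$ are constant, and
$x_0$ is uniform. For $i=1,\dots,N$, \emph{round} $i$ has two steps.
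\begin{itemize}
\item At step $2i-1$, action $a$ swaps the states $1$ and $a$, doing nothing if $a=1$.
The preference is $\hat p_{2i-1}(x)\propto e^{-\one\{x=1\}}$.
\item At step $2i$, action $a$ performs the same swap with probability $1-\delta$, and
sets the state to $a$ with probability $\delta$.
\end{itemize}
All other preferences are uniform, and the state does not move after step $2N$. The
spread is $1$.

Let $V=\{v\in[-1,1]^d:mv\in\mathbb Z^d\}$. A letter $v\in V$ encodes a \emph{block} of
$Sdm$ rounds, each using one action in both of its steps. In a fixed order, action
$a\le d$ is used in $dm+mv^{(a)}$ rounds and action $S$ in $dm-m\sum_av^{(a)}$ rounds.
Here $v^{(a)}$ is the $a$th coordinate. A word
$\mathbf v=(v_1,\dots,v_{2B})\in V^{2B}$ thus defines a \emph{block policy}
$u(\mathbf v)$, with action $1$ after step $2N$. Write $X=\sum_tv_t$, and call the word
\emph{balanced} if $X=0$.

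\begin{Lemma}[Quadratic cost]\label{lem:quad}
Let $\rho=\delta m^2B/2$, so that $\rho B\asymp T^{1-\beta/2}$. There is a number $G_0$
such that, uniformly over words,
\[
G(u(\mathbf v))=G_0+\frac{\rho}{B}\Big(|X|^2+\big(\textstyle\sum_aX^{(a)}\big)^2\Big)
+O(T^{1-\beta}).
\]
\end{Lemma}
\begin{proof}
Let $a_i$ be the action of round $i$ and $e_a$ the $a$th unit vector. Then
$\mu_{2i}=(1-\delta)\mu_{2i-2}+\delta e_{a_i}$ and $\mu_{2i-1}(1)=\mu_{2i-2}(a_i)$. Up
to a constant, the expected negative log-preference is
\[
\sum_{i=1}^N\mu_{2i-2}(a_i)=\sum_{i=1}^N\frac{(1-\delta)^{i-1}}{S}
+\delta\sum_{i'<i}(1-\delta)^{i-1-i'}\one\{a_{i'}=a_i\}.
\]
The first sum on the right does not depend on the policy. In the second, each power of
$1-\delta$ lies in $[1-\kappa,1]$. Replacing these powers by $1$ changes the total by at
most $\kappa\delta N^2\le T^{1-\beta}$.

Let $n\in\mathbb Z^S$ count the rounds with each action. There are $(|n|^2-N)/2$ pairs
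$i'<i$ with $a_{i'}=a_i$. By construction $n=(N/S)\one+m(X,-\sum_aX^{(a)})$, and these
two summands are orthogonal. This gives the quadratic term, since
$\delta m^2/2=\rho/B$.

It remains to bound the entropy terms. For \eqref{eq:G}, only $N$ transitions are
random, and
\[
0\le H_u(x)-\log S\le N\delta\log(e/\delta)=O(1).
\]
For \eqref{eq:Gst}, each $\mu_k$ is a mixture that gives weight at least $1-\kappa$ to
the uniform law. Bounding the divergence from that law by the $\chi^2$ divergence gives
\[
0\le\log S-H[\mu_k]\le S|\mu_k-\one/S|^2\le S\kappa^2.
\]
The sum over $k$ is at most $ST^{1-\beta}$.
\end{proof}

\subsection{From Small Chains to Count Tracking}

Let $\Lambda=T^{1-\beta}\log^2T$. For a chain and a constant $C$, write
$\Delta(u)=\log Z(u)+G(u)-C\in[-\infty,\infty)$.

\begin{Lemma}[Small chains miss most of a distribution]\label{lem:miss}
There is a distribution $\Pi$ on block policies with the following property. If a chain
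has at most $T^{d-\zeta}$ states and $\Delta\le\Lambda$ on all block policies, then
$\Pi\{\Delta\ge-\Lambda\}=o(1)$, uniformly in the chain and in $C$.
\end{Lemma}

\begin{proof}[Proof of Theorem~\ref{thm:size}(b)]
A $T^{1-\gamma}$-accurate chain has $|\Delta|\le\Lambda$ everywhere for some $C$. By
Lemma~\ref{lem:miss}, it has more than $T^{d-\zeta}$ states.

For the second claim, let $U$ be uniform on block policies and put
$\Pi'=(1-1/T)\Pi+U/T$. Choose $p(u)\propto\Pi'(u)e^{G(u)}$, so that $\pi=\Pi'$. Let $q$
be the posterior of a chain with at most $T^{d-\zeta}$ states. For a suitable $C$ we
have $q=\pi e^{\Delta}$. Since $q\le1$, every block policy satisfies
\[
\Delta(u)\le-\log\pi(u)\le\log T+2Bd\log(2m+1)\le\Lambda.
\]
By Lemma~\ref{lem:miss}, the set $\{\Delta<-\Lambda\}$ has $\pi$-probability $1-o(1)$.
Its $q$-probability is at most $e^{-\Lambda}$. The total variation distance therefore
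tends to one, uniformly in the chain.
\end{proof}

We derive Lemma~\ref{lem:miss} from the following statement, which is proved in
Section~\ref{app:track}.

\begin{Lemma}[Tracking]\label{lem:track}
Fix an integer $d\ge1$ and $\alpha,\chi\in(0,1)$. For each large $B$ there is a random
sequence $v_1,\dots,v_B\in[-1,1]^d$ with the following property. Let
$L_0,\dots,L_B\subset\mathbb R^d$ be any fixed sets with at most $B^{d-\chi}$ points
each. The probability that there exist $\psi_t\in L_t$ with
\begin{equation}\label{eq:track}
\sum_{t=1}^B\|\psi_t-\psi_{t-1}-v_t\|\le B^{1-\alpha}
\end{equation}
is $O(1/B)$, with a constant depending only on $d,\alpha,\chi$.
\end{Lemma}

\begin{proof}[Proof of Lemma~\ref{lem:miss}]
Take the sequence of Lemma~\ref{lem:track} with $\alpha=\beta/7$ and $\chi=\zeta/2$.
Round each term to a nearest point of $V$, and append the negatives of the rounded
terms. This gives a random balanced word. Let $\Pi$ be the law of its block policy.

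\emph{Step 1: replace the sum over paths by a maximum.} Consider a chain with
$M\le T^{d-\zeta}$ states. Sum out all hidden variables except those at the $2B-1$
boundaries between blocks. We obtain a graph with layers $0,\dots,2B$. The first and
last layers have one vertex, and the others have at most $M$. Each edge carries a letter
of $V$ and a positive factor; edges with factor zero are omitted. The value
$Z(u(\mathbf v))$ is the sum of the products of factors along the at most $M^{2B}$ paths
that spell $\mathbf v$.

Give each edge the weight $\rho^{-1}\log(\text{factor})$, and add $(G_0-C)/\rho$ to the
edges leaving layer $0$. Let $\Phi(\mathbf v)$ be the largest weight of a path spelling
$\mathbf v$, or $-\infty$ if there is none. Since $2B\log M=O(T^{1-\beta}\log T)$,
Lemma~\ref{lem:quad} gives
\[
\rho\,\Phi(\mathbf v)=\Delta(u(\mathbf v))
-\frac{\rho}{B}\Big(|X|^2+\big(\textstyle\sum_aX^{(a)}\big)^2\Big)+o(\Lambda).
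\]
Let $\eta=T^{-\beta/3}$. Then $\rho\eta B\asymp T^{1-5\beta/6}$ exceeds $2\Lambda$.
Consequently,
\begin{align}
\Phi(\mathbf v)&\le\eta B-|X|^2/B &&\text{for every word},\label{eq:sound}\\
\Phi(\mathbf v)&\ge-\eta B &&\text{for balanced words with }\Delta\ge-\Lambda.
\label{eq:complete}
\end{align}

\emph{Step 2: label the vertices.} Let $s$ be a vertex in layer $t$ that is reachable
from layer $0$. For $h\in\mathbb R^d$, define
\[
\varphi_t(s;h)=\max\big(\text{path weight}+\langle h,v_1+\dots+v_t\rangle\big),
\]
where the maximum is over all paths from layer $0$ to $s$, with any letters
$v_1,\dots,v_t$. Label $s$ by the vector $\psi_t(s)\in\mathbb R^d$ with coordinates
\[
\psi_t^{(a)}(s)=\frac{\varphi_t(s;\sqrt\eta\,e_a)-\varphi_t(s;0)}{\sqrt\eta}.
\]
Let $L_t$ be the set of labels in layer $t$. These sets do not depend on the random
word. By the choice of $\beta$, each has at most $T^{d-\zeta}\le B^{d-\zeta/2}$ points.

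\emph{Step 3: the labels track the word.} Take a balanced word with
$\Delta\ge-\Lambda$. Choose a maximum-weight path $s_0,\dots,s_{2B}$ that spells it,
with edge weights $w_t$. By the definition of $\varphi_t$, the slacks
\[
\sigma_t(h)=\varphi_t(s_t;h)-\varphi_{t-1}(s_{t-1};h)-w_t-\langle h,v_t\rangle
\]
are nonnegative. By \eqref{eq:sound},
\[
\varphi_{2B}(s_{2B};h)\le\eta B+\max_{X'\in\mathbb R^d}\big(\langle h,X'\rangle-|X'|^2/B\big)
=(\eta+|h|^2/4)B.
\]
Telescoping, and using $X=0$ and \eqref{eq:complete}, we get
\[
\sum_{t=1}^{2B}\sigma_t(h)=\varphi_{2B}(s_{2B};h)-\Phi(\mathbf v)\le(2\eta+|h|^2/4)B.
\]
The $a$th coordinate of $\psi_t(s_t)-\psi_{t-1}(s_{t-1})-v_t$ is
$(\sigma_t(\sqrt\eta\,e_a)-\sigma_t(0))/\sqrt\eta$. Hence
\[
\sum_{t=1}^B\|\psi_t(s_t)-\psi_{t-1}(s_{t-1})-v_t\|\le5d\sqrt\eta\,B.
\]
For the random word, undoing the rounding adds at most $B/m$. The total is
$O(T^{-\beta/6}B)$, which is at most $B^{1-\beta/7}$. So the event $\Delta\ge-\Lambda$
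implies \eqref{eq:track}, and it has probability $O(1/B)$.
\end{proof}

\subsection{Proof of the Tracking Lemma}\label{app:track}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
Fix an integer $J>\max(2,1/\alpha)$ with $(d-\chi/2)(1-1/J)>d-\chi$, and let
$Q=\lceil4J^2(d+2)/\chi\rceil$. Neither depends on $B$. Put
\[
K=\lfloor B^{1/J}\rfloor,\qquad \tau=K^{-(d-\chi/2)}.
\]
We may assume $K\ge5$. Write $\mathcal C(c,r)$ for the closed cube with center $c$ and
radius $r$.

\emph{Step 1: every point is heavy at some scale.} For $1\le j\le J-1$, call
$\psi\in L_t$ \emph{$j$-heavy} if
\[
\#\big(L_t\cap\mathcal C(\psi,4K^{j-1})\big)>\tau\,\#\big(L_t\cap\mathcal C(\psi,4K^j)\big).
\]
If some point of $L_t$ were heavy for no $j$, chaining the reverse inequalities would
give $\#L_t\ge\tau^{-(J-1)}$. This exceeds $B^{d-\chi}$ for large $B$, a contradiction.

\emph{Step 2: heavy points occupy little volume.} Fix $t$, $j$ and a center $c$. Let $U$
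be the set of points of $\mathcal C(c,K^j)$ within distance $K^{j-1}$ of a $j$-heavy
point of $L_t$. We claim that
\begin{equation}\label{eq:vol}
\operatorname{vol}(U)\le(18K^{j-1})^d/\tau.
\end{equation}
Among the $j$-heavy points in $\mathcal C(c,K^j+K^{j-1})$, choose a maximal set
$b_1,\dots,b_n$ with pairwise distances greater than $8K^{j-1}$. The cubes
$\mathcal C(b_i,4K^{j-1})$ are disjoint, and
\[
\mathcal C(b_i,4K^{j-1})\subset\mathcal C(c,2K^j)\subset\mathcal C(b_i,4K^j).
\]
By heaviness, each of these disjoint cubes contains more than a fraction $\tau$ of
$L_t\cap\mathcal C(c,2K^j)$. Thus $n\le1/\tau$. By maximality, the cubes
$\mathcal C(b_i,9K^{j-1})$ cover $U$. This proves \eqref{eq:vol}.

\emph{Step 3: a random sequence avoids heavy points.} Let the vectors $\xi_{j,n}$ be
independent and uniform on $[-1,1]^d$, and define
\[
v_t=\frac1J\sum_{j=1}^{J-1}\xi_{j,\lceil t/K^j\rceil}.
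\]
A \emph{probe} is a triple $(j,t_0,\psi)$ with $1\le j\le J-1$,
$0\le t_0\le B-2QK^j$ and $\psi\in L_{t_0}$. For $i=1,\dots,Q$, put
\[
t_i=t_0+2iK^j,\qquad Y_i=\psi+\sum_{t_0<t\le t_i}v_t.
\]
Call $i$ a \emph{hit} if $Y_i$ is within $K^{j-1}$ of a $j$-heavy point of $L_{t_i}$.
Call the probe \emph{bad} if it has at least $Q/(2J)$ hits.

Fix a probe. Each interval $(t_{i-1},t_i]$ contains all $K^j$ times at which some vector
$\xi_{j,n_i}$ is used. Reveal all other vectors first, and then reveal
$\xi_{j,n_1},\dots,\xi_{j,n_Q}$ in order. Just before $\xi_{j,n_i}$ is revealed,
$Y_1,\dots,Y_{i-1}$ are determined, and $Y_i$ is uniform on a known cube of radius
$K^j/J$. By \eqref{eq:vol}, the conditional probability of a hit is at most
\[
p_*=\frac{(18K^{j-1})^d}{\tau\,(2K^j/J)^d}=(9J)^dK^{-\chi/2},
\]
which is less than one for large $B$. The probe is therefore bad with probability at
most
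\[
2^Qp_*^{\,Q/(2J)}=O\big(B^{-\chi Q/(4J^2)}\big)=O(B^{-d-2}).
\]
There are at most $JB^{d+1}$ probes, so a bad probe exists with probability $O(1/B)$.

\emph{Step 4: tracking forces a bad probe.} Fix a realization of the $v_t$ and points
$\psi_t\in L_t$ that satisfy \eqref{eq:track}. By Step 1, there is a $j$ such that
$\psi_t$ is $j$-heavy for at least $B/(J-1)$ of the times $t\in\{1,\dots,B\}$. Choose
$t_0$ uniformly from $\{0,\dots,B-2QK^j\}$, and define $t_i$ as above.

Since $QK^j=o(B)$, each $t_i$ is uniform on a subset of $\{1,\dots,B\}$ that omits
$o(B)$ times. For large $B$, each $\psi_{t_i}$ is thus $j$-heavy with probability at
least $1/J$. The fraction of such $i\in\{1,\dots,Q\}$ lies in $[0,1]$ and has mean at
least $1/J$. So it is at least $1/(2J)$ with probability at least $1/(2J)$.

Each time $t$ lies in $(t_0,t_Q]$ with probability at most $4QK^j/B$. By
\eqref{eq:track},
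\[
E\sum_{t_0<t\le t_Q}\|\psi_t-\psi_{t-1}-v_t\|\le4QK^jB^{-\alpha}=o(K^{j-1}),
\]
because $K\le B^{1/J}$ and $1/J<\alpha$. By Markov's inequality, this sum is at most
$K^{j-1}$ with probability $1-o(1)$.

Some $t_0$ has both properties. For the probe $(j,t_0,\psi_{t_0})$, the triangle
inequality gives $\|Y_i-\psi_{t_i}\|\le K^{j-1}$ for all $i$. Every $i$ for which
$\psi_{t_i}$ is $j$-heavy is then a hit, so the probe is bad. Step 3 completes the
proof.
\end{proof}

\section{The Minimizer for Posterior-Dependent Priors}\label{app:old}

\begin{proof}[Proof of Proposition~\ref{prop:old}]
Averaging the three priors under $q$, as in \cite{nuijten25sub}, gives
\[
F_0[q]=D[q,p]-E_q[\log\hat p(x)]-H_q(x|u)+H_q(y|x,\theta).
\]
Expanding the divergence by the chain rule, we obtain
\begin{align*}
F_0[q]={}&D[q(u),p(u)]+E_q\log\frac{q(x|u)^2}{p(x|u)\hat p(x)}\\
&+E_q\log\frac{q(\theta|x,u)}{p(\theta)p(y|x,\theta)}+I_q(y;u|x,\theta).
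\end{align*}
By Gibbs' inequality, the second line is at least $-E_q\log a(x)$. Equality holds when
$y$ is a fixed maximizer of $p(\cdot|x,\theta)$ and
$q(\theta|x,u)\propto p(\theta)\max_yp(y|x,\theta)$.

Put $\ell(u)=\sum_x\sqrt{p(x|u)\hat p(x)a(x)}$. A second use of Gibbs' inequality gives
\[
F_0[q]\ge D[q(u),p(u)]-E_{q(u)}\log\ell(u)^2 .
\]
Equality holds if, in addition, $q(x|u)\propto\sqrt{p(x|u)\hat p(x)a(x)}$. The
right-hand side is uniquely minimized by $q(u)\propto p(u)\ell(u)^2$.

For the example, let $y$, $\theta$ and $x_0$ be constant, and let
$\hat p_1\propto(1,e^{-4L},e^{-L})$. Policy $u$ leads to states $1$ and $2$ with equal
probability, and policy $u'$ leads to state $3$. Under a uniform policy prior,
\[
\frac{\pi(u)}{\pi(u')}=2e^{-L},\qquad
\frac{q_0(u)}{q_0(u')}=\frac{e^{L}}{2}\big(1+e^{-2L}\big)^2.
\]
As $L\to\infty$, $\pi$ concentrates on $u'$ and $q_0$ concentrates on $u$.
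\end{proof}

\end{document}
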